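# ISOLATED DEFORMATIONS AND SPURIOUS LOCAL MINIMIZERS IN POLYCONVEX HYPERELASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study additive variations of three-dimensional deformations whose Jacobian is bounded above and away from zero, but whose gradient is unbounded. For the compressible Mooney–Rivlin material we construct homeomorphisms $\varphi$ of finite energy such that $\varphi+v$ has infinite energy for every nonconstant $v\in W^{1,s}$ with $s>2$. These maps do not themselves belong to $W^{1,s}$. With respect to such variations they are strict local minimizers for all dead loads at once, yet they violate the equilibrium equations in every ball. The exponent $2$ is sharp. For coercive energies of growth order $m>2$ in the gradient and its cofactor we obtain the same result for $s>m+1$, and for arbitrary growth we obtain it for $s=\infty$. If local minimizers of this kind are admitted as states in implant design, every target that is the trace of an orientation-preserving bi-Lipschitz deformation satisfying the Dirichlet condition is matched exactly with zero control.

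**Key words.** polyconvex elasticity, local minimizers, Euler–Lagrange equation, optimal control

**AMS subject classifications.** 74B20, 49K20, 49J20, 46E35

## 1. Introduction.

The design of a facial implant requires a prediction of how soft tissue responds to a boundary force. In the optimal control model of Lubkoll, Schiela, and Weiser [8], this response is a minimizer of a polyconvex energy. To obtain optimality conditions, one replaces minimization by its Euler–Lagrange equation, which is derived by comparing a deformation $\varphi$ with $\varphi+tv$. Since the energy is infinite unless $\det\nabla(\varphi+tv)>0$, the first question is whether enough variations $v$ are available.

For a compressible Mooney–Rivlin material this step is justified in [8, Prop. 4.5 and Thm. 4.6] under two hypotheses. The deformation must be *nondegenerate*, i.e., $\det\nabla\varphi\ge\epsilon>0$, and it must be Lipschitz. Whether the second hypothesis can be dropped is asked in [8, Rem. 4.3]. That remark explains why the proof needs it, but gives no counterexample. One might hope that high integrability of $\nabla\varphi$ suffices, or at least that a rich family of variations adapted to $\varphi$ remains.

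We show that there may be no nonconstant variation at all, and that this situation is typical in the sense of Baire. For the Mooney–Rivlin material we exclude not only Lipschitz variations, but all variations in $W^{1,s}$ with $s>2$, of any size. The resulting deformations are local minimizers with respect to $W^{1,s}$-variations if and only if $s>2$.

Several related pathologies are known.

- Deformations of infinite energy are dense in $W^{1,s}$ for $s<\infty$ [8, section 4]. In our examples they fill the entire affine space $\varphi+W^{1,s}$, apart from the translates of $\varphi$.
- One-dimensional minimizers can violate the Euler–Lagrange equation [4]. So can weak solutions of the energy-momentum equations [11].
- In elasticity, the infimum of the energy can depend on the regularity of the competitors [6, 1, 5]. Our examples involve no such gap, since they are limits in energy of bi-Lipschitz maps.
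- For finite-valued quasiconvex and polyconvex integrands there are very irregular weak local minimizers [7, 13]. These are Lipschitz and do solve the Euler–Lagrange equation.

On the positive side, Ball [3] derived the spatial and energy-momentum forms of equilibrium by composing $\varphi$ with smooth maps. Under growth conditions, this works for $W^{1,s}$-local minimizers that themselves lie in $W^{1,s}$, $s<\infty$. Our examples show that this membership cannot be omitted for the spatial form. They make no assertion about global minimizers, for which see [3, Problem 5]. We know of no earlier example of an isolated nondegenerate deformation, even for Lipschitz variations.

Section 2 fixes the setting. Section 3 contains the construction, which is purely kinematic. Its consequences for the weak formulation are drawn in section 4. In section 5 we turn to the control problem and show, for the Mooney–Rivlin law with logarithmic volumetric term, that its optimal value can jump at $s=2$.

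**Notation.** We write $\mathbb M^3_+$ for the $3\times3$ matrices with positive determinant, $|\cdot|$ for the Euclidean norm, and $\operatorname{cof}F$ for the cofactor matrix, which is denoted by $\operatorname{adj}F$ in [8]. We set
$$\langle F\rangle:=|F|+|\operatorname{cof}F|.$$
Then $\langle FG\rangle\le\langle F\rangle\langle G\rangle$, and $\langle F\rangle\ge\langle I\rangle>1$ if $\det F=1$. Balls in $\mathbb R^3$ are denoted by $B_r$ and discs in $\mathbb R^2$ by $B'_r$. For a cube $Q$, the concentric cube dilated by $\lambda$ is $\lambda Q$. A subset of a complete metric space is *residual* if its complement is a countable union of nowhere dense sets. Residual sets are dense.

## 2. Modeling.

**2.1. Energy and local minimizers.** The following assumptions hold throughout.

*Assumption* 2.1.

1. $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain. Its boundary contains disjoint parts $\Gamma_d,\Gamma_c,\Gamma_t$ of positive area.
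2. The stored energy function $W$ is $C^1$ on $\mathbb M^3_+$ and equals $+\infty$ elsewhere. For some $p\ge2$, $q\ge p/(p-1)$, and $c_W,C_W>0$,
$$W(F)\ge c_W\big(|F|^p+|\operatorname{cof}F|^q\big)-C_W. \tag{1}$$
3. $\varphi_0:\overline\Omega\to\mathbb R^3$ is bi-Lipschitz and equals the identity on $\Gamma_d$. Its Jacobian $\Delta:=\det\nabla\varphi_0$ satisfies $0<\Delta_-\le\Delta\le\Delta_+$ a.e. We put $D:=\varphi_0(\Omega)$.

The exponents in (1) are those of Ball's existence theory [2], as used in [8]. Polyconvexity is allowed but will not be needed. Our main example is the Mooney–Rivlin law
$$W(F)=\frac{a_1}2|F|^2+\frac{a_2}2|\operatorname{cof}F|^2+\Gamma(\det F), \tag{2}$$
where $\Gamma(t)=\frac{a_3}2t^2-a_4\ln t$ or $\Gamma(t)=\frac{a_3}2t^2+\frac{a_4}{k}t^{-k}$, and all parameters are positive.

For $\varphi\in W^{1,1}(\Omega)$ and a dead load $g\in L^2(\Gamma_c)$ let
$$\mathcal E^S(\varphi)=\int_\Omega W(\nabla\varphi)\,dx,\qquad \mathcal E(\varphi,g)=\mathcal E^S(\varphi)-\int_{\Gamma_c}g\cdot(\varphi-\mathrm{id})\,dS,$$
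with $\mathcal E=+\infty$ whenever $\mathcal E^S=+\infty$.

**Definition 2.1.** *Let $1\le s\le\infty$. A deformation $\varphi$ of finite energy with $\varphi=\mathrm{id}$ on $\Gamma_d$ is a $W^{1,s}$-local minimizer for the load $g$ if*
$$\mathcal E(\varphi+v,g)\ge\mathcal E(\varphi,g)$$
*for all $v\in W^{1,s}(\Omega)$ of sufficiently small norm that vanish on $\Gamma_d$. It is strict if equality holds only for $v=0$.*

The deformation itself need not belong to $W^{1,s}$. For $s=\infty$ this is the situation of [8, Rem. 4.3].

**Definition 2.2.** *A map $\psi$ is admissible on a bounded open set $G$ if $\det\nabla\psi>0$ a.e. in $G$ and, for some $p\in[2,\infty)$, we have $\psi\in W^{1,p}(G)$ and $\operatorname{cof}\nabla\psi\in L^{p/(p-1)}(G)$.*

By (1), every deformation of finite energy is admissible. Admissibility is preserved under restriction and under orientation-preserving bi-Lipschitz changes of the independent variable.

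**2.2. A space of nondegenerate deformations.** A *gauge* is a continuous nondecreasing function $\mu:[0,\infty)\to[0,\infty)$ with $\mu(t)\ge t^2$ for $t\ge1$. We say that $\mu$ *controls* $W$ if
$$|W(F)|+|W'(F)|+|W'(F)F^T|\le C\big(1+\mu(\langle F\rangle)\big)\quad\text{for }\tfrac12\Delta_-\le\det F\le2\Delta_+. \tag{3}$$
Every $W$ is controlled by all sufficiently large gauges, because the matrices in (3) with $\langle F\rangle\le t$ form a compact subset of $\mathbb M^3_+$.

The law (2) is controlled by $\mu(t)=t^2$. This is immediate for $W$ and $W'$, and
$$W'(F)F^T=a_1FF^T+a_2\big(|\operatorname{cof}F|^2I-\operatorname{cof}F\,(\operatorname{cof}F)^T\big)+\Gamma'(\det F)\det F\;I.$$
Likewise, $|F|^p+|\operatorname{cof}F|^q+\Gamma(\det F)$ is controlled by $t^m$ with $m=\max(p,q)$.

On the set of homeomorphisms $\varphi:\overline\Omega\to\overline D$ with $\varphi\in W^{1,2}(\Omega)$ and $\mu(\langle\nabla\varphi\rangle)\in L^1(\Omega)$ we use the metric
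$$d_\mu(\varphi,\psi)=\|\varphi-\psi\|_\infty+\|\varphi^{-1}-\psi^{-1}\|_\infty+\|\nabla\varphi-\nabla\psi\|_{L^2}+\|\mu(\langle\nabla\varphi\rangle)-\mu(\langle\nabla\psi\rangle)\|_{L^1}.$$
Let $X^0$ consist of the maps $h\circ\varphi_0$, where $h$ is a smooth diffeomorphism of $\mathbb R^3$ with $\det\nabla h=1$ that equals the identity outside a compact subset of $D$. Let $X_\mu$ be the closure of $X^0$.

**Lemma 2.1.** *The space $X_\mu$ is complete. Every $\varphi\in X_\mu$ satisfies $\varphi=\varphi_0$ on $\partial\Omega$, $\det\nabla\varphi=\Delta$ a.e., and*
$$\int_\Omega k(\varphi)\,\Delta\,dx=\int_Dk\,dy\quad\text{for all Borel functions }k\ge0. \tag{4}$$
*If $\mu$ controls $W$, then $W(\nabla\varphi)$, $W'(\nabla\varphi)$, and $W'(\nabla\varphi)\nabla\varphi^T$ depend continuously on $\varphi\in X_\mu$ as elements of $L^1(\Omega)$.*

*Proof.* Along a Cauchy sequence the maps and their inverses converge uniformly, so the limit is a homeomorphism. A subsequence of the gradients converges a.e. This identifies the $L^1$-limit in the last term of $d_\mu$ and preserves the Jacobian. Identity (4) holds on $X^0$ and passes to uniform limits for continuous $k$, hence holds for Borel $k$. The last assertion follows from (3) and Vitali's theorem, applied to a.e. convergent subsequences. □

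In particular, all elements of $X_\mu$ are nondegenerate.

## 3. Existence of isolated deformations.

Define the set of exponents
$$\Sigma_\mu:=\begin{cases}(2,\infty]&\text{if }\mu(t)=t^2,\\ (m+1,\infty]&\text{if }\mu(t)=t^m,\ m>2,\\ \{\infty\}&\text{for every other gauge.}\end{cases}$$

**Theorem 3.1.** *Let $\mu$ be a gauge. All $\varphi$ in a residual subset of $X_\mu$ have the following property. If $\omega\subset\Omega$ is open and connected, $v\in W^{1,s}(\omega)$ for some $s\in\Sigma_\mu$, and $\varphi+v$ is admissible on $\omega$, then $v$ is constant.*

The idea is to slide the core of a thin helical tube along the tube. This preserves volume and costs little energy. It draws each cross section out into a long spike, which is nested in the neighboring spikes. A variation $v$ acts on most spikes almost as a translation. Different translates of a helix do not fit into each other, so these translations must nearly agree.

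We prepare the proof with three lemmas and a proposition. The first lemma is a variant of the known maximum principle for maps with positive Jacobian; cf. [12, 9].

**Lemma 3.2.** *Let $\psi$ be admissible on a bounded Lipschitz domain $G$, and let $L=y_0+[0,\infty)e$ with $|e|=1$. If the trace of $\psi$ has distance at least $2\rho>0$ from $L$ a.e. on $\partial G$, then $|\psi-y_0|\ge\rho$ a.e. in $G$.*

*Proof.* Let $P$ be the orthogonal projection onto $e^\perp$. Choose $\chi\in C^1(e^\perp)$ positive on the open disc of radius $\rho$ about $0$ and zero elsewhere. Choose $\beta\in C^1(\mathbb R)$, bounded and with bounded derivative, such that $\beta=0$ on $(-\infty,-\rho]$ and $\beta'>0$ on $(-\rho,\infty)$. Put
$$k(y)=\chi(P(y-y_0))\,\beta(e\cdot(y-y_0)).$$
This function vanishes at distance greater than $\sqrt2\rho$ from $L$, so $k\circ\psi\in W_0^{1,p}(G)$. By Piola's identity, the field $(\operatorname{cof}\nabla\psi)^Te\in L^{p/(p-1)}(G)$ is divergence free. Hence
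$$0=\int_G\nabla(k\circ\psi)\cdot(\operatorname{cof}\nabla\psi)^Te\,dx=\int_G(\partial_ek)(\psi)\det\nabla\psi\,dx.$$
Since $\partial_ek\ge0$ everywhere and $\partial_ek>0$ on $B_\rho(y_0)$, the assertion follows. □

Let $\gamma(t)=(t,\cos t,\sin t)$, so that $|\gamma'|=\sqrt2$. For $t_0\in\mathbb R$ and $b_\pm\in\mathbb R^3$ set
$$\mathcal K(t_0,b_-,b_+)=\overline{B_3(\gamma(t_0))}\ \cup\ \bigcup_\pm\big(b_\pm+\gamma([t_0-1,t_0+5])\big).$$

**Lemma 3.3.** *For every $\varepsilon\in(0,1]$ there is $\rho_\varepsilon>0$ with the following property. If $t_0\in\mathbb R$ and $\varepsilon\le|b_\pm|\le1$, then for some $\tau_*\in(3,4)$ there is a ray starting at $\gamma(t_0+\tau_*)$ whose distance from $\mathcal K(t_0,b_-,b_+)$ is at least $\rho_\varepsilon$.*

*Proof.* A screw motion reduces the statement to $t_0=0$. Let $0<|b|\le1$. The equation $\gamma(t)=\gamma(t')+b$ implies $t'=t-b_1$ and, in complex notation,
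$$e^{it}(1-e^{-ib_1})=b_2+ib_3.$$
There is no solution if $b_1=0$, and at most one solution $t\in(3,4)$ otherwise. Moreover, $|\gamma(t)-\gamma(0)|>3$ for $t>3$. Thus $y_0=\gamma(\tau_*)\notin\mathcal K$ for some $\tau_*\in(3,4)$.

The directions of the rays from $y_0$ that miss the ball include a hemisphere. The directions of those that meet one of the two arcs form Lipschitz images of intervals, which are null sets in the unit sphere. Hence some closed ray from $y_0$ misses the compact set $\mathcal K$ and has positive distance from it. The same ray keeps half this distance for all nearby pairs $(b_-,b_+)$. Compactness of the set of pairs gives $\rho_\varepsilon$. □

The next lemma is the main estimate. It is essential that its constants do not depend on the profile $\tau$. We write points as $(t,z)\in\mathbb R\times\mathbb R^2$, and $\operatorname{osc}$ denotes the diameter of the range.

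**Lemma 3.4.** *Let $2<s<\infty$ and $0<\varepsilon\le1/6$. There are $\eta\in(0,1)$ and $C_\varepsilon$, depending only on $\varepsilon$ and $s$, such that the following holds. Let $I$ be a bounded open interval, $0<H\le|I|$, $0<\delta\le\eta H$, and $Z=I\times B'_\delta$. Let $\tau\in C_c(B'_{\delta/2})$ satisfy $0\le\tau\le4=\tau(0)$. Suppose that $\Psi$ is admissible on $Z$, that $v\in W^{1,s}(Z)$, and that*
$$\big|\Psi(t,z)-H\gamma(t/H+\tau(z))-v(t,z)\big|\le\eta H\quad\text{a.e. in }Z. \tag{5}$$
*Then the mean $\bar v(t)$ of $v(t,\cdot)$ over $B'_\delta$ satisfies*
$$\operatorname*{osc}_I\bar v\le21\,\varepsilon|I|+C_\varepsilon\Big(\frac H\delta\Big)^{1-s}\delta^{-2}\int_Z|\nabla v|^s. \tag{6}$$

*Proof.* By scaling domain and range we may assume $H=1$. Put $\eta=\min(\varepsilon/4,\rho_\varepsilon/20)$. We fix Borel representatives of $\Psi$ and $v$, and the continuous representative of $\bar v\in W^{1,s}(I)$.

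*Good and bad cells.* Divide $I$ into consecutive intervals $I_i$, called cells, of equal length between $\delta/2$ and $\delta$. Let $c_i$ be the mean of $v$ over $Z_i=I_i\times B'_\delta$, and define
$$\ell_i(r)=\|v-c_i\|_{L^\infty(I_i\times\partial B'_r)},\qquad d_i(t)=\|v(t,\cdot)-c_i\|_{L^\infty(B'_\delta)},$$
$$\hat d_i=\Big(\frac1{|I_i|}\int_{I_i}d_i^s\,dt\Big)^{1/s},\qquad w_i=\sup_{I_i}|\bar v-c_i|.$$
Since $s>2$, the space $W^{1,s}$ embeds into $L^\infty$ in dimensions one and two. Together with Fubini's theorem, Poincaré's inequality on $Z_i$, and scaling, this gives
$$\frac1\delta\int_{\delta/2}^\delta\ell_i(r)^s\,dr+\hat d_i^{\,s}+w_i^s\le C\delta^{s-3}\int_{Z_i}|\nabla v|^s,\qquad C=C(s).$$
Sum over $i$. For a set of radii $r\in(\delta/2,\delta)$ of positive measure, the numbers $o_i:=\ell_i(r)+\hat d_i+w_i$ then satisfy
$$\sum_io_i^s\le C\delta^{s-3}\int_Z|\nabla v|^s. \tag{7}$$
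Fix such an $r$ for which, in addition, the restriction of $\Psi$ to $I\times\partial B'_r$ is its trace and satisfies (5) a.e. On every cell, $\operatorname{osc}\bar v\le2o_i$.

Call $I_i$ *good* if $o_i\le\eta$, and *bad* otherwise. The set $E_i=\{t\in I_i:d_i(t)\le\hat d_i\}$ has positive measure. For a good cell,
$$\big|\Psi(t,z)-\gamma(t+\tau(z))-\bar v(t)\big|\le2\eta \tag{8}$$
holds a.e. on $I_i\times\partial B'_r$ and a.e. in $E_i\times B'_\delta$. In each good cell choose $t_i\in E_i$ such that the trace of $\Psi$ on $\{t_i\}\times B'_\delta$ also satisfies (8) a.e.

*Three cross sections.* Suppose that $i<j<k$, that $I_i,\dots,I_k$ are all good, that $t_k-t_i\le1$, and that $|\bar v-\bar v(t_j)|\le1$ on $[t_i,t_k]$. We claim that
$$\min\big(|\bar v(t_i)-\bar v(t_j)|,\ |\bar v(t_k)-\bar v(t_j)|\big)<\varepsilon. \tag{9}$$

Assume the contrary. After subtracting a constant from $\Psi$ and $v$, we have $\bar v(t_j)=0$. Lemma 3.3 then applies with $t_0=t_j$, $b_-=\bar v(t_i)$, and $b_+=\bar v(t_k)$. It provides a ray starting at $y_0=\gamma(t_j+\tau_*)$ at distance at least $20\eta$ from $\mathcal K=\mathcal K(t_j,b_-,b_+)$.

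Consider the cylinder $G=(t_i,t_k)\times B'_r$. On its lateral surface we have $\tau=0$ and
$$|\gamma(t)+\bar v(t)-\gamma(t_j)|\le\sqrt2+1<3.$$
On its two ends, $\gamma(t+\tau(z))+\bar v(t)$ lies on the two arcs of $\mathcal K$. By (8), the trace of $\Psi$ on $\partial G$ lies within $2\eta$ of $\mathcal K$, and hence at distance at least $18\eta$ from the ray. Lemma 3.2 yields
$$|\Psi-y_0|\ge9\eta\quad\text{a.e. in }G.$$

On the other hand, $U=\{z:|\tau(z)-\tau_*|<\eta\}$ is a nonempty open subset of $B'_{\delta/2}$. Thus $E_j\times U\subset G$ has positive measure. Almost everywhere on this set, (8) gives
$$|\Psi-y_0|\le2\eta+|\bar v(t)|+\sqrt2(\delta+\eta)\le(4+2\sqrt2)\eta<7\eta.$$
This contradiction proves (9).

*Blocks of good cells.* A *block* is a family of consecutive good cells of total length at most $1$. Let $I_i$ be the first cell of a block. We claim that $|\bar v(t_l)-\bar v(t_i)|<3\varepsilon$ for all its cells $I_l$.

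Otherwise, let $k$ be the first index for which this distance is at least $3\varepsilon$, and let $j$ be the first for which it is at least $\varepsilon$. On two adjacent good cells, $\operatorname{osc}\bar v\le4\eta\le\varepsilon$. Therefore
$$\varepsilon\le|\bar v(t_j)-\bar v(t_i)|<2\varepsilon,\qquad i<j<k,\qquad|\bar v(t_k)-\bar v(t_j)|>\varepsilon.$$
On $[t_i,t_k]$ we also have $|\bar v-\bar v(t_i)|<4\varepsilon$, and hence $|\bar v-\bar v(t_j)|<6\varepsilon\le1$. This contradicts (9). It follows that $\operatorname{osc}\bar v\le2(3\varepsilon+2\eta)\le7\varepsilon$ on every block.

*Summation.* Let $n_b$ be the number of bad cells. The good cells form at most $n_b+1$ maximal runs. Each run can be cut into blocks, all but one of which have length at least $1/2$. Consequently,
$$\operatorname*{osc}_I\bar v\le7\varepsilon\,(2|I|+1+n_b)+2\sum_{\text{bad}}o_i.$$
Now $n_b\le\eta^{-s}\sum_io_i^s$ and $\sum_{\text{bad}}o_i\le\eta^{1-s}\sum_io_i^s$. With (7) and $|I|\ge1$, this proves (6). □

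We next pass many such tubes through the cube $Q=(-1,1)^3$, and close them up outside it.

**Proposition 3.5.** *There is an absolute constant $\Lambda\ge2$ with the following property. Let $\mu$ be a gauge, $s\in\Sigma_\mu$, $K,N\ge1$, and $\varepsilon_0>0$. Then there are $\sigma>0$ and a smooth diffeomorphism $f$ of $\mathbb R^3$, with $\det\nabla f=1$ and $f=\mathrm{id}$ outside $\Lambda Q$, such that*
$$\|f-\mathrm{id}\|_\infty+\int_{\{f\ne\mathrm{id}\}}\mu(K\langle\nabla f\rangle)\,dy\le\varepsilon_0. \tag{10}$$
*Moreover, whenever $\Psi$ is admissible on $2Q$, $V\in W^{1,s}(2Q)$, $\|\nabla V\|_{L^s(2Q)}\le N$, and $\|\Psi-f-V\|_{L^\infty(2Q)}\le\sigma$, we have*
$$\Big|\int_QV\,\partial_1\zeta\,dy\Big|\le\varepsilon_0\|\partial_1\zeta\|_\infty\quad\text{for all }\zeta\in C_c^\infty(Q). \tag{11}$$

*Proof.* We use parameters $M\ge1$, $\theta\in(0,1]$, $n\in\mathbb N$, and a profile $\tau_0\in C_c^\infty(B'_{1/2})$ with $0\le\tau_0\le4=\tau_0(0)$. They will be chosen at the end, and constants $C$ do not depend on them. Divide $(-1,1)^2$ into $n^2$ equal squares $P_\nu$ with centers $z_\nu$, and put
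$$\delta=\frac{\sqrt\theta}n,\qquad H=M\delta,\qquad\sigma=\delta,\qquad\tau(z)=\sum_\nu\tau_0\Big(\frac{z-z_\nu}\delta\Big).$$
The integer $n$ will be so large that $H\le1/4$.

*Construction of $f$.* Fix a smooth convex function $\kappa\ge0$ on $\mathbb R$ that vanishes on $[-2,2]$ and grows superlinearly in both directions. Define
$$\pi_1(y)=y_2+\kappa(y_1)+\kappa(y_2),\qquad\pi=(\pi_1,y_3),\qquad\xi_0=(\partial_2\pi_1,-\partial_1\pi_1,0).$$
The field $\xi_0$ is divergence free and tangent to the compact fibers of $\pi$. Thus its flow $\Phi_t$ exists for all times and preserves $\pi$.

The convex function $\pi_1$ has critical points only at its minimum, whose value is at most $-2$. Hence $\pi$ is a submersion near the compact set $T=\pi^{-1}([-1,1]^2)$. Covering $T$ by finitely many charts in which $\pi$ is a projection, we obtain
$$\int_Tk(\pi(y))\,dy\le C\int_{[-1,1]^2}k\,dz\quad\text{for Borel }k\ge0. \tag{12}$$

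The map $f_0(y)=\Phi_{H\tau(\pi(y))}(y)$ is the time-one map of the smooth divergence-free field $H(\tau\circ\pi)\xi_0$, which is supported in $T$. On $2Q$ we have $\xi_0=e_1$ and $\pi(t,z)=z$. Since $H\tau\le1$,
$$f_0(t,z)=(t+H\tau(z),z)\quad\text{on }Q.$$

Let $S(t,z)=H\gamma(t/H)+(0,z)$. This diffeomorphism satisfies $\det\nabla S=1$, $|S-\mathrm{id}|=H$, and $|\nabla S|+|\nabla (S^{-1})|\le C$. We set $f=S\circ f_0\circ S^{-1}$. Then $f=\mathrm{id}$ outside a fixed cube $\Lambda Q$, we have $\|f-\mathrm{id}\|_\infty\le CH$, and
$$f(S(t,z))=H\gamma(t/H+\tau(z))+(0,z)\quad\text{on }Q. \tag{13}$$

*Energy of $f$.* We have
$$\nabla f_0=(\nabla\Phi_t)\big|_{t=H\tau\circ\pi}+H\,\xi_0(f_0)\otimes\nabla(\tau\circ\pi).$$
On $T$ this is a bounded matrix plus a matrix of rank at most one. The cofactor is affine along rank-one lines, so $\langle\nabla f_0\rangle\le C(1+H|\nabla\tau|\circ\pi)$. Using the bounds on $S$, (12), and $n^2\delta^2=\theta$, we find
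$$\int_{\{f\ne\mathrm{id}\}}\mu(K\langle\nabla f\rangle)\,dy\le A_1:=C\theta\int_{\{\tau_0>0\}}\mu\big(CK(1+M|\nabla\tau_0|)\big)\,dz. \tag{14}$$

*Estimate for $V$.* Put $\hat s=s$ if $s<\infty$, and $\hat s=3$ otherwise. Let $0<\varepsilon\le1/6$, take $\eta$ and $C_\varepsilon$ from Lemma 3.4 for the exponent $\hat s$, and assume $M\ge2/\eta$. Let $v=V\circ S$ on $Q$.

By (13) and $\sigma+\delta\le\eta H$, Lemma 3.4 applies to $\Psi\circ S-(0,z_\nu)$ and $v$ on each tube $Z_\nu=(-1,1)\times B'_\delta(z_\nu)$. Denote the corresponding cross-sectional means by $\bar v_\nu$. Morrey's inequality on $P_\nu$, integrated over $t$, gives
$$\|v-\bar v_\nu\|_{L^{\hat s}((-1,1)\times P_\nu)}\le\frac Cn\|\nabla v\|_{L^{\hat s}((-1,1)\times P_\nu)}.$$
Also $\|V-v\|_{L^1(Q)}\le H\|\nabla V\|_{L^1(2Q)}$, because the maps $\mathrm{id}+\lambda(S-\mathrm{id})$, $0\le\lambda\le1$, preserve volume and send $Q$ into $2Q$.

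Define $c(t,z)=\bar v_\nu(0)$ for $z\in P_\nu$. We multiply (6) by the volume $8/n^2$ of $(-1,1)\times P_\nu$ and sum over $\nu$. Together with the last two estimates, this yields
$$\|V-c\|_{L^1(Q)}\le C\varepsilon+CN\Big(H+\frac1n\Big)+8C_\varepsilon A_2,\qquad A_2:=\frac{M^{1-\hat s}}\theta\sum_\nu\int_{Z_\nu}|\nabla v|^{\hat s}. \tag{15}$$
Since $c$ does not depend on $t$, (11) follows once the right-hand side is at most $\varepsilon_0$.

*Choice of the parameters.* First fix $\varepsilon$ with $C\varepsilon\le\varepsilon_0/3$. In each of the following cases, $A_1$ and $A_2$ can be made arbitrarily small, uniformly in $n$ and $V$, with $M\ge2/\eta$.

1. Let $s=\infty$. The tubes have total volume at most $C\theta$, so $A_2\le CN^3M^{-2}$. Fix any $\tau_0$, take $M$ large, and then take $\theta$ small.
2. Let $\mu(t)=t^m$ and $m+1<s<\infty$. Fix $\tau_0$ and $\lambda\in(m,s-1)$, and put $\theta=M^{-\lambda}$. As $M\to\infty$, we have $A_1=O(M^{m-\lambda})$ and $A_2\le CN^sM^{1-s+\lambda}$. Both tend to zero.
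3. Let $\mu(t)=t^2$ and $2<s<\infty$. Put $\theta=1$ and take $M$ so large that $A_2\le CN^sM^{1-s}$ is small. Then
$$A_1\le CK^2\Big(|\{\tau_0>0\}|+M^2\int|\nabla\tau_0|^2\,dz\Big).$$
Points in the plane have zero $2$-capacity, so this can be made arbitrarily small by the choice of $\tau_0$. A smoothed truncated logarithm with small support will do.

Finally, take $n$ so large that the terms containing $H$ and $1/n$ are small enough for (10) and (15). □

We conclude with a category argument in a space of measure-preserving homeomorphisms, a method that goes back to Oxtoby and Ulam [10].

*Proof of Theorem* 3.1. Consider the countably many tuples $(B,Q_0,i,\zeta,s,N)$ of the following kind:

- $B\Subset\Omega$ is a ball, and $Q_0$ is an axis-parallel open cube with $\Lambda Q_0\Subset D$, both with rational data;
- $i\in\{1,2,3\}$, and $\zeta$ belongs to a fixed countable $C^1$-dense subset of $C_c^\infty(Q_0)$;
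- $s\in\Sigma_\mu$ is rational or infinite, and $N\in\mathbb N$.

For each tuple let $\mathcal B$ be the set of $\varphi\in X_\mu$ such that $\varphi^{-1}(\overline{2Q_0})\subset B$ and some $v$ satisfies
$$\|v\|_{W^{1,s}(B)}\le N,\qquad\varphi+v\text{ is admissible on }B,\qquad\Big|\int_Bv\,(\partial_i\zeta)(\varphi)\,\Delta\,dx\Big|\ge\frac1N. \tag{16}$$

*Each $\mathcal B$ is nowhere dense.* Let $O\subset X_\mu$ be an open set that meets $\mathcal B$. The inclusion $\varphi^{-1}(\overline{2Q_0})\subset B$ is an open condition, so it holds for some $\bar\varphi\in O\cap X^0$. Since $\bar\varphi$ is bi-Lipschitz, there are $K,N'\ge1$ such that $\langle\nabla\bar\varphi\rangle\le K$ and
$$\|\nabla(v\circ\bar\varphi^{-1})\|_{L^s(2Q_0)}\le N'\quad\text{whenever }\|v\|_{W^{1,s}(B)}\le N.$$

After a translation, a dilation, and a cyclic permutation of coordinates, Proposition 3.5 holds for $Q_0$ and $\partial_i$. Apply it with $K$, $N'$, and a small $\varepsilon_0$ to obtain $f$ and $\sigma$. Below, $C$ may depend on $\bar\varphi$ and on the tuple, but not on $\varepsilon_0$.

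We have $f\circ\bar\varphi\in X^0$, and $\nabla f=I$ a.e. on $\{f=\mathrm{id}\}$. On the complement of this set,
$$|\nabla f-I|^2\le4\mu(K\langle\nabla f\rangle),\qquad\big|\mu(\langle\nabla f\,F\rangle)-\mu(\langle F\rangle)\big|\le\mu(K\langle\nabla f\rangle)\quad\text{if }\langle F\rangle\le K.$$
Since also $\|f^{-1}-\mathrm{id}\|_\infty=\|f-\mathrm{id}\|_\infty$, estimate (10) gives $d_\mu(f\circ\bar\varphi,\bar\varphi)\le C(\varepsilon_0+\sqrt{\varepsilon_0})$. For small $\varepsilon_0$, the open set
$$O'=\{\varphi\in O:\|\varphi-f\circ\bar\varphi\|_\infty<\min(\sigma,\varepsilon_0)\}$$
is therefore nonempty.

Let $\varphi\in O'$, and let $v$ satisfy the first two conditions in (16). Then $\Psi=(\varphi+v)\circ\bar\varphi^{-1}$ and $V=v\circ\bar\varphi^{-1}$ satisfy the hypotheses of the proposition on $2Q_0$. Hence
$$\Big|\int_Bv\,(\partial_i\zeta)(\bar\varphi)\,\Delta\,dx\Big|=\Big|\int_{Q_0}V\,\partial_i\zeta\,dy\Big|\le C\varepsilon_0.$$
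Replacing $\bar\varphi$ by $\varphi$ changes the left-hand side by at most $C\varepsilon_0$, because $\|\varphi-\bar\varphi\|_\infty\le2\varepsilon_0$. For small $\varepsilon_0$ the third condition in (16) thus fails, and $O'\cap\mathcal B=\emptyset$.

*Constancy of variations.* Let $\varphi$ lie outside all the sets $\mathcal B$, and let $\omega,v,s$ be as in the theorem. If $s$ is finite, we may lower it to a rational element of $\Sigma_\mu$. By (4), $V=v\circ\varphi^{-1}$ is integrable on the connected open set $\varphi(\omega)\subset D$.

Every point of $\varphi(\omega)$ lies in a cube $Q_0$ of our family such that $\varphi^{-1}(\overline{2Q_0})\subset B\Subset\omega$ for a ball $B$ of our family. The last condition in (16) fails for all large $N$. By (4), this means that $\int_{Q_0}V\partial_i\zeta\,dy=0$ for all $i$ and all $\zeta$ in the dense set. Thus $\nabla V=0$ in the sense of distributions on $\varphi(\omega)$. So $V$ is constant a.e., and by (4) the same is true of $v$. □

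*Remark* 3.1. The choice $v=\varphi$ shows that these deformations do not belong to $W^{1,s}$ on any ball when $s\in\Sigma_\mu$. For Lipschitz $v$, the integrability conditions in Definition 2.2 hold automatically with $p=2$. Hence $\det\nabla(\varphi+v)\le0$ on a set of positive measure in every ball on which $v$ is not constant.

## 4. Weak formulation.

We consider two forms of the equilibrium equations. The Euler–Lagrange equation in a ball $B\Subset\Omega$ is
$$\int_\Omega W'(\nabla\varphi):\nabla w\,dx=0\quad\text{for all }w\in C_c^\infty(B;\mathbb R^3). \tag{17}$$
The spatial equation of [3] in a ball $\tilde B\Subset D$ is
$$\int_\Omega W'(\nabla\varphi)\nabla\varphi^T:(\nabla\xi)(\varphi)\,dx=0\quad\text{for all }\xi\in C_c^\infty(\tilde B;\mathbb R^3). \tag{18}$$
If $\mu$ controls $W$, both integrals exist for all $\varphi\in X_\mu$.

**Theorem 4.1.** *Let Assumption* 2.1 *hold, and let the gauge $\mu$ control $W$. All $\varphi$ in a residual subset of $X_\mu$ have finite energy and the following properties.*

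(i) *$\mathcal E^S(\varphi+v)=+\infty$ for every nonconstant $v\in W^{1,s}(\Omega)$, $s\in\Sigma_\mu$. In particular, $\varphi$ is a strict $W^{1,s}$-local minimizer for every load and every $s\in\Sigma_\mu$.*

(ii) *There is no ball in which* (17) *holds, and no ball in which* (18) *holds.*

(iii) *If $\mu(t)=t^m$ with $m\ge2$, then $\varphi$ is not a $W^{1,s}$-local minimizer for any load and any $s\le m$.*

*Proof.* Assertion (i) follows from Theorem 3.1. Indeed, deformations of finite energy are admissible, and the only constant that vanishes on $\Gamma_d$ is zero.

*Failure of equilibrium.* It suffices to consider balls with rational data. By Lemma 2.1, the solutions of (17) in a fixed ball form a closed subset of $X_\mu$, and so do those of (18). We show that these sets have empty interior.

Suppose that one of them contains a nonempty open set $O$, and pick $\bar\varphi\in O\cap X^0$. In the case of (17), choose a ball $\tilde B\Subset\bar\varphi(B)$. For $B_\rho(y_0)\subset\tilde B$ and a fixed nonzero $\chi\in C_c^\infty(0,1)$, consider the divergence-free field
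$$\xi(y)=M\chi(|y-y_0|/\rho)\;e_3\times(y-y_0).$$
Its flow $f_\lambda$ rotates each sphere about $y_0$ through the angle $\lambda M\chi(|y-y_0|/\rho)$. Put $\varphi_\lambda=f_\lambda\circ\bar\varphi\in X^0$.

The mean of $|\nabla f_1|^2$ over $B_\rho(y_0)$ is independent of $\rho$ and tends to infinity with $M$. By (1) and the bi-Lipschitz property of $\bar\varphi$, we can therefore fix $M$ such that $\mathcal E^S(\varphi_1)>\mathcal E^S(\bar\varphi)$ for every such $\rho$. The gradients $\nabla f_\lambda$ are bounded independently of $\rho$ and of $\lambda\in[0,1]$. Thus, for small $\rho$, we have $\varphi_\lambda\in O$ for all $\lambda\in[0,1]$. But then
$$\frac d{d\lambda}\mathcal E^S(\varphi_\lambda)=\int_\Omega W'(\nabla\varphi_\lambda):\nabla(\xi\circ\varphi_\lambda)\,dx=0.$$
In the case of (18), the last equality is the equation itself. In the case of (17), it follows by mollifying $\xi\circ\varphi_\lambda$, which is Lipschitz and compactly supported in $B$. This contradiction proves (ii).

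*Descent in the energy space.* Let $\mu(t)=t^m$. By (ii), the integral in (18) is nonzero for some $\xi\in C_c^\infty(D;\mathbb R^3)$. The variation $v=\xi\circ\varphi$ belongs to $W_0^{1,m}(\Omega)$. With $A_t=I+t(\nabla\xi)(\varphi)$ and $F_t=A_t\nabla\varphi=\nabla(\varphi+tv)$, we have
$$\frac d{dt}W(F_t)=W'(F_t)F_t^T:(\nabla\xi)(\varphi)A_t^{-1}.$$
For small $|t|$, (3) bounds this expression by the integrable function $C(1+\langle\nabla\varphi\rangle^m)$. Hence $t\mapsto\mathcal E^S(\varphi+tv)$ has a nonzero derivative at $t=0$. The load term does not depend on $t$, and (iii) follows. □

For the material considered in [8], the ranges of exponents in (i) and (iii) are complementary.

**Corollary 4.2.** *Let $W$ be the Mooney–Rivlin law* (2). *Then $\varphi_0$ is the limit, uniformly, in $W^{1,2}$, and in energy, of homeomorphisms with the same boundary values and the same Jacobian that have the following properties. They violate* (17) *and* (18) *in every ball, and for every load they are $W^{1,s}$-local minimizers if and only if $s>2$.*

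*Proof.* Apply Theorem 4.1 and Lemma 2.1 with $\mu(t)=t^2$. □

**Corollary 4.3.** *Let $W$ satisfy Assumption* 2.1, *and let $\Theta:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. There is a homeomorphism $\varphi$ of $\overline\Omega$ with finite energy and*
$$\varphi=\mathrm{id}\text{ on }\partial\Omega,\qquad\det\nabla\varphi=1\text{ a.e.},\qquad\int_\Omega\Theta(|\nabla\varphi|)\,dx<\infty,$$
*such that $\mathcal E^S(\varphi+tv)=+\infty$ for every nonconstant Lipschitz $v$ and every $t\ne0$. It is a strict $W^{1,\infty}$-local minimizer for every load. The stress $W'(\nabla\varphi)$ is integrable, but* (17) *fails in every ball.*

*Proof.* Apply Theorem 4.1 with $\varphi_0=\mathrm{id}$ and a gauge $\mu\ge\Theta$ that controls $W$. □

*Remark* 4.1. This answers the question in [8, Rem. 4.3]. No condition of the form $\Theta(|\nabla\varphi|)\in L^1$ can replace Lipschitz continuity in [8, Prop. 4.5], even if differentiability is required in only one nonconstant direction. The same holds for the necessary condition in [8, Thm. 4.6] when local minimality refers to Lipschitz variations, which is all that its proof uses.

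## 5. Consequences for the optimal control problem.

The existence theorem of [8] takes global minimizers as states, whereas the sufficient condition in [8, Thm. 4.6] yields $W^{1,\infty}$-local ones. We examine what happens if local minimizers are admitted in the control problem. For $\alpha>0$ and $u_{\rm ref}\in L^2(\Gamma_t)$ let
$$J(\varphi,g)=\frac12\|\varphi-\mathrm{id}-u_{\rm ref}\|_{L^2(\Gamma_t)}^2+\frac\alpha2\|g\|_{L^2(\Gamma_c)}^2,$$
$$\mathcal J_s(u_{\rm ref})=\inf\{J(\varphi,g):\ \varphi\text{ is a }W^{1,s}\text{-local minimizer for the load }g\}.$$

**Theorem 5.1.** *Let Assumption* 2.1 *hold.*

(i) *Let $\mu$ control $W$, and let $u_{\rm ref}=\varphi_0-\mathrm{id}$ on $\Gamma_t$. Then $\mathcal J_s(u_{\rm ref})=0$ for all $s\in\Sigma_\mu$. The value is attained with $g=0$ and a nondegenerate homeomorphism. For the law* (2) *this holds for all $s>2$.*

(ii) *Let $W$ be the law* (2) *with $\Gamma(t)=\frac{a_3}2t^2-a_4\ln t$. There are $c,C>0$ such that, for all $u_{\rm ref}\in L^2(\Gamma_t)$ and $1\le s\le2$,*
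$$\mathcal J_s(u_{\rm ref})\ge c\,\|u_{\rm ref}\|_{L^2(\Gamma_t)}^2-C.$$

*Proof.* For (i), take $\varphi$ from Theorem 4.1. It agrees with $\varphi_0$ on $\partial\Omega$, so $J(\varphi,0)=0$.

For (ii), let $\varphi$ be a $W^{1,s}$-local minimizer for $g$ with $s\le2$. Let $R=\max_{\overline\Omega}|x|$, let $e$ be a unit vector, and put $w=(e\cdot\varphi-R)_+$. Then $w\in W^{1,2}(\Omega)$ and $w=0$ on $\Gamma_d$. With $F=\nabla\varphi$, the gradient of $\varphi+twe$ equals $(I+te\otimes e)F$ on $\{w>0\}$ and $F$ a.e. elsewhere. For $t>-1$,
$$W((I+te\otimes e)F)-W(F)=\frac{(1+t)^2-1}2\,\big(a_1|F^Te|^2+Y(F)\big)-a_4\ln(1+t),$$
where
$$Y(F)=a_2\big(|\operatorname{cof}F|^2-|(\operatorname{cof}F)^Te|^2\big)+a_3(\det F)^2\ge0.$$
All terms are integrable, since $\varphi$ has finite energy. The derivative of $\mathcal E(\varphi+twe,g)$ at $t=0$ therefore exists and vanishes. As $\nabla w=F^Te$ on $\{w>0\}$, this implies
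$$a_1\|\nabla w\|_{L^2(\Omega)}^2\le a_4|\Omega|+\|g\|_{L^2(\Gamma_c)}\|w\|_{L^2(\Gamma_c)}.$$

The Friedrichs and trace inequalities now give $\|w\|_{L^2(\partial\Omega)}\le C(1+\|g\|_{L^2(\Gamma_c)})$. Using $e=\pm e_1,\pm e_2,\pm e_3$, we obtain the same bound for $\|\varphi-\mathrm{id}\|_{L^2(\Gamma_t)}$. By the triangle inequality,
$$\|u_{\rm ref}\|_{L^2(\Gamma_t)}\le C\big(1+\sqrt{J(\varphi,g)}\big),$$
which proves (ii). □

*Remark* 5.1. Both parts can apply to the same data. Let $\Omega=(-1,1)^2\times(0,1)$ be clamped on its lateral faces, loaded on the bottom, and observed on the top. For the material in (ii), take the target given by
$$\varphi_0(x)=x+\lambda(1-x_1^2)(1-x_2^2)e_3.$$
The optimal value is at least $c'\lambda^2-C$, with $c'>0$, for $s\le2$. It is zero for every $s>2$.

## 6. Conclusion.

A lower bound on the Jacobian does not guarantee that a deformation admits any nonconstant Lipschitz variation, whatever Orlicz integrability its gradient has. For the Mooney–Rivlin material, variations can be lost in every space $W^{1,s}$ with $s>2$. Local minimality with respect to such variations then places no restriction on the shape among bi-Lipschitz boundary values, and it does not imply equilibrium. A control problem based on local minimizers should therefore use the topology of the energy space, or require the state to be as regular as the variations.

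Two questions remain open here. For growth order $m>2$, we have not decided the range $m<s\le m+1$. Also, the lower bound in Theorem 5.1(ii) has been proved only for the logarithmic volumetric term.

## REFERENCES

[1] S. Almi, S. Krömer, and A. Molchanova, *A new example for the Lavrentiev phenomenon in nonlinear elasticity*, arXiv:2309.08288, 2023.

[2] J.M. Ball, *Convexity conditions and existence theorems in nonlinear elasticity*, Arch. Rational Mech. Anal., 63 (1977), pp. 337–403.

[3] J.M. Ball, *Some open problems in elasticity*, in Geometry, Mechanics, and Dynamics, Springer, New York, 2002, pp. 3–59.

[4] J.M. Ball and V.J. Mizel, *One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation*, Arch. Rational Mech. Anal., 90 (1985), pp. 325–388.

[5] M. Barchiesi, D. Henao, C. Mora-Corral, and R. Rodiac, *A Lavrentiev phenomenon in the neo-Hookean model*, arXiv:2603.22873, 2026.

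[6] M. Foss, W.J. Hrusa, and V.J. Mizel, *The Lavrentiev gap phenomenon in nonlinear elasticity*, Arch. Ration. Mech. Anal., 167 (2003), pp. 337–365.

[7] J. Kristensen and A. Taheri, *Partial regularity of strong local minimizers in the multi-dimensional calculus of variations*, Arch. Ration. Mech. Anal., 170 (2003), pp. 63–89.

[8] L. Lubkoll, A. Schiela, and M. Weiser, *An optimal control problem in polyconvex hyperelasticity*, SIAM J. Control Optim., 52 (2014), pp. 1403–1422.

[9] J.J. Manfredi, *Weakly monotone functions*, J. Geom. Anal., 4 (1994), pp. 393–402.

[10] J.C. Oxtoby and S.M. Ulam, *Measure-preserving homeomorphisms and metrical transitivity*, Ann. of Math. (2), 42 (1941), pp. 874–920.

[11] J. Sivaloganathan and S.J. Spector, *On irregular weak solutions of the energy-momentum equations*, Proc. Roy. Soc. Edinburgh Sect. A, 141 (2011), pp. 193–203.

[12] V. Šverák, *Regularity properties of deformations with finite energy*, Arch. Rational Mech. Anal., 100 (1988), pp. 105–127.

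[13] L. Székelyhidi, Jr., *The regularity of critical points of polyconvex functionals*, Arch. Ration. Mech. Anal., 172 (2004), pp. 133–152.
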